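\documentclass[11pt]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Equilibrium and post-assembly interactions]{Equilibrium and post-assembly interactions in stable ecological systems with general mean and correlation structure}
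\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study large Lotka--Volterra systems whose interaction matrix is an arbitrary deterministic network plus a sum of independent centered random matrices. This class contains every Gaussian matrix. We introduce two matrix fixed-point equations and show that they have an essentially unique solution under a stability condition of Volterra--Lyapunov type. Suppose also that the covariance of the entries has small operator norm, and that explicit moment and delocalization bounds hold. Then, on the event that the system is stable and its random part is bounded, the whole abundance vector is close to the equilibrium of a deterministic network with Gaussian growth rates. For Gaussian interactions we also describe the matrix after assembly. On the event of stability and non-degeneracy, it is a copy independent of the equilibrium, plus an explicit deformation, plus an error that we bound in every dimension. We give three applications. First, we prove a conjecture of Clenet and Gueddari for stable dense profiles and for stable sparse profiles with weak interactions. Second, we show that correlated predation of mean zero acts as symmetric competition. Third, we compute the correlations that assembly creates in stable Gaussian block models.
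\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations}

Since the work of May \cite{May}, the unknown interactions of a large ecosystem have been modeled by a random matrix $\Sigma$. For Lotka--Volterra (LV) dynamics, the cavity method predicts that equilibrium abundances follow a truncated Gaussian law \cite{Bunin17}. Approximate message passing (AMP) has turned this prediction into a theorem for stable systems with symmetric Gaussian interactions \cite{AHMN}, symmetric interactions with a variance profile \cite{Hachem}, and elliptic interactions \cite{GHN1}. Building on \cite{GHN2}, Clenet and Gueddari \cite{CG} treated weak interactions whose variances and reciprocal correlations are constant on blocks. They conjectured the answer for general profiles.

In all these models the pairs $(\Sigma_{ij},\Sigma_{ji})$ are centered and independent. The discussion in \cite{CG} raises three questions that lie outside this setting.
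\begin{enumerate}
\item What is the equilibrium when other entries are correlated, for instance along rows or columns, or because related species interact in similar ways?
\item What is the effect of a non-zero mean?
\item Extinctions select the surviving species according to their interactions. What does the matrix look like after this selection?
\end{enumerate}
Statistical physics gives predictions for particular ensembles. See \cite{Castedo} for the first question, \cite{Barbier18} for the second, and \cite{Bunin16,Barbier21,Baron} for the third, where the patterns left by assembly are called fingerprints. To our knowledge there is no rigorous theory for a general mean and covariance.

We answer the three questions in the regime where the symmetric part of $I-\Sigma$ is positive definite. No pattern is imposed on the correlations. Besides moment and delocalization bounds, we ask that the covariance matrix of the $n^2$ entries have small operator norm. In this generality the species do not decouple. The disorder is equivalent to a Gaussian perturbation of the growth rates together with a deterministic matrix $\Lambda$ of \emph{effective interactions} (Theorems~\ref{th:fp} and~\ref{th:eq}). The truncated Gaussian mixtures of \cite{CG} arise when the mean is zero and $\Lambda$ is diagonal.

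For the third question we assume that $\Sigma$ is Gaussian. Barbier, de Mazancourt, Loreau and Bunin \cite{Barbier21} obtained fingerprints by conditioning the interactions on the linear equilibrium equations, as if the abundances had been fixed in advance. In an assembled system the abundances and the set of survivors depend on $\Sigma$. Theorem~\ref{th:post} bounds the error that this makes, for every mean and covariance. Theorem~\ref{th:fing} expresses the fingerprint through the fixed-point equations in the dense non-degenerate case.

Our equations are a nonlinear counterpart of the matrix Dyson equation \cite{AEK}. The matrix model and the small parameter come from the work on intrinsic freeness \cite{BBvH,BvH}, which concerns spectra. The proof requires AMP with a nonlinearity that does not act coordinate by coordinate. Such iterations were analyzed for Gaussian matrices with independent entries in \cite{BMN,Reeves}, the latter through a coupling, and for Wigner matrices and certain classes of nonlinearities in \cite{LWF}. These results do not cover our matrices, so we prove the coupling that we need.

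\subsection{Model and assumptions}

Let $r\in\RR^n$ be a deterministic vector of growth rates. The abundances evolve according to
\[
\dot u=u\odot\big(r-(I-\Sigma)u\big),
\]
where $\odot$ is the entrywise product. A non-invadable equilibrium is a solution of the linear complementarity problem
\begin{equation}\label{eq:lcp}
u\ge0,\qquad (I-\Sigma)u-r\ge0,\qquad \ip{u}{(I-\Sigma)u-r}=0 .
\end{equation}
Write $\sym W=(W+W^\top)/2$, and let $\lambda(\Sigma)$ be the largest eigenvalue of $\sym\Sigma$. If $\lambda(\Sigma)<1$, then \eqref{eq:lcp} has a unique solution $u^\star$ for every $r$, and $u^\star$ attracts all positive trajectories \cite[Theorem 3.2.1]{Takeuchi}. In that case we set
\[
x^\star=r+\Sigma u^\star,\qquad\text{so that}\qquad u^\star=x^\star_+ .
\]
Thus $x_i^\star$ is the abundance of species $i$ if it survives, and its invasion rate otherwise. If $\lambda(\Sigma)\ge1$, we set $x^\star=u^\star=0$.

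We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\HS$ for the Euclidean, operator and Hilbert--Schmidt norms, $\|\cdot\|_p$ for the $L^p$ norm of a random variable or vector, and $\preceq$ for the semidefinite order. The letter $\xi$ denotes a standard Gaussian variable or vector. For random quantities, limits and the symbols $o$ and $O$ are understood in probability.

\subsection{Outline of the article}

Section~\ref{sec:main} states the results. Section~\ref{sec:app} applies them to general profiles, to predator--prey systems and to block models. Section~\ref{sec:disc} discusses their scope. Appendix~\ref{app:fp} solves the fixed-point equations, Appendix~\ref{app:amp} constructs the AMP coupling, and Appendices~\ref{app:eq} and~\ref{app:post} treat the equilibrium and the post-assembly matrix.

\section{Main results}\label{sec:main}

\subsection{Model setup}

We consider
\[
\Sigma=A+X,\qquad X=X_1+\dots+X_q,
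\]
where $A$ is deterministic and the $X_k$ are independent centered random matrices with finite fourth moments. Three linear maps on $\RR^{n\times n}$ encode the covariance of $X$:
\[
\cS(W)=\E[XWX^\top],\qquad \cT(W)=\E[XWX],\qquad \cK(W)=\E[\tr(W^\top X)\,X].
\]
The map $\cK$ is the covariance matrix of the entries. We denote its largest eigenvalue by $v^2$. For independent entries of variance $1/n$, we have $v^2=1/n$.

Fix constants $L\ge5$ and $\kappa\in(0,1/4)$, and put $H=\sym X$.
\begin{itemize}
\item[(A1)] \emph{Normalization.} $|r|^2\le Ln$, $\|\E X^\top X\|\le L$ and $\E\|\cS(\xi\xi^\top)\|\le L$.
\item[(A2)] \emph{Stability.} There is a deterministic symmetric matrix $0\prec Y\preceq LI$ such that
\[
Y^{-1}+\sym A+\E[HYH]\preceq(1-2\kappa)I .
\]
\end{itemize}
By Jensen's inequality, (A1) gives $\|\E XX^\top\|=\|\cS(I)\|\le L$. We work on the event
\[
\Omega=\{\lambda(\Sigma)\le1-\kappa,\ \|X\|\le L\}.
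\]
Section~\ref{sec:ex} explains how (A2) and $\Omega$ are related.

\subsection{The equilibrium}

Let $C\succeq0$ and $R$ be $n\times n$ matrices. Put
\[
\Lambda=\cT(R),\qquad M=I-A-\Lambda,
\]
and suppose that $\sym M\succ0$. Let $h(z)$ be the equilibrium of the deterministic LV system with interactions $A+\Lambda$ and growth rates $r+z$:
\begin{equation}\label{eq:h}
h(z)\ge0,\qquad Mh(z)-r-z\ge0,\qquad \ip{h(z)}{Mh(z)-r-z}=0 .
\end{equation}
We call $(C,R)$ a \emph{solution} if
\begin{equation}\label{eq:fp}
C=\cS(\E[UU^\top]),\qquad RC=\E[UZ^\top],\qquad\text{where } Z\sim\cN(0,C),\quad U=h(Z).
\end{equation}
When $C$ is invertible, the second equation reads $R=\E\nabla h(Z)$. So $R$ is the mean response of the abundances to a change in the growth rates.

\begin{theorem}\label{th:fp}
Under (A2), the system \eqref{eq:fp} has a solution with $\|R\|\le L$ and $\E|U|^2\le|r|^2/\kappa^2$. All solutions have the same $C$ and give the same law to $(Z,U,\Lambda U)$. If $C$ is invertible, the solution is unique.
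\end{theorem}

From now on $(C,R)$ is the solution constructed in the proof, and $m=\E U$. Our last assumption prevents the effective noise from concentrating in a few directions.
\begin{itemize}
\item[(A3)] \emph{Delocalization.} $\|C\|\le L$.
\end{itemize}
The small parameter $\theta\ge0$ is defined by
\begin{equation}\label{eq:theta}
\theta^2=v^2+\frac1n\sum_{k=1}^q\E\big(\|X_k\|_\HS^4+|X_km|^4\big).
\end{equation}
Finally, let $Z^\star=x^\star-r-(A+\Lambda)u^\star$. On $\Omega$ we have $Z^\star=(X-\Lambda)u^\star$ and $u^\star=h(Z^\star)$.

\begin{theorem}\label{th:eq}
Assume (A1)--(A3). There is a constant $c=c(L,\kappa)$ and a coupling of $\Sigma$ with $Z\sim\cN(0,C)$ such that $U=h(Z)$ satisfies
\begin{equation}\label{eq:main}
\frac1{\sqrt n}\,\E\Big[\big(|u^\star-U|+|Z^\star-Z|\big)\mathbf 1_\Omega\Big]\le c\,\theta^{1/c}.
\end{equation}
Suppose in addition that $n\to\infty$ with $L$ and $\kappa$ fixed, that $\theta\to0$ and $\PP(\Omega)\to1$, and that $\|A\|\le L$ and $C\succeq I/L$. Then the sets of survivors $\{i:u_i^\star>0\}$ and $\{i:U_i>0\}$ differ by $o(n)$ species.
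\end{theorem}

The comparison is between labeled vectors. It therefore retains the dependence between species, which an empirical measure would lose.

\subsection{The interactions after assembly}

Put $G^\star=\cS(u^\star u^{\star\top})$. The next theorem requires none of (A1)--(A3).

\begin{theorem}\label{th:post}
Let the entries of $\Sigma$ be jointly Gaussian, with any mean and covariance. On an extension of the probability space there is a copy $\widetilde\Sigma=A+\widetilde X$ of $\Sigma$, \emph{independent of $x^\star$}, with the following property. On the event $\Omega'=\{\lambda(\Sigma)\le1-\kappa,\ G^\star\succ0\}$,
\begin{equation}\label{eq:post}
\Sigma=\widetilde\Sigma+\cK(a\,u^{\star\top})+\cK^{1/2}(\mathcal E),\qquad a=(G^\star)^{-1}\big(x^\star-r-\widetilde\Sigma u^\star\big),
\end{equation}
where $\E[\|\mathcal E\|_\HS^2\mathbf 1_{\Omega'}]\le40\,nv^2/\kappa^2$.
\end{theorem}

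When $v^2=O(1/n)$, the last term of \eqref{eq:post} has Hilbert--Schmidt norm $O(n^{-1/2})$. Since $\widetilde\Sigma$ is independent of $x^\star$, the identity can be restricted to the exact set of survivors. The second term is the fingerprint of assembly, and it can be read from \eqref{eq:fp}.

\begin{theorem}\label{th:fing}
Let $\Sigma$ be Gaussian, and let $n\to\infty$ with $L$ and $\kappa$ fixed. Assume (A1), (A2), $v\to0$, $\PP(\Omega)\to1$, $\|A\|\le L$, $|r_+|^2\ge n/L$, and
\begin{equation}\label{eq:flat}
\frac1{Ln}\le\E\ip{y}{Xx}^2\le\frac Ln\qquad\text{for all unit vectors }x,y .
\end{equation}
Then $\|C\|$ and $\|C^{-1}\|$ are bounded, and
\[
\big|a-C^{-1}(Z^\star-\widetilde Xu^\star)\big|=o(\sqrt n).
\]
If $v^2=O(1/n)$, then
\[
\Big\|\Sigma-\widetilde\Sigma-\cK\big(C^{-1}(Z^\star-\widetilde Xu^\star)\,u^{\star\top}\big)\Big\|_\HS\longrightarrow0 .
\]
\end{theorem}

\subsection{Example}\label{sec:ex}

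Let $X$ be Gaussian. It has the law of a sum of $q$ independent copies of $X/\sqrt q$, and then the sum in \eqref{eq:theta} tends to zero as $q\to\infty$. So Theorem~\ref{th:eq} holds with $\theta=v$.

If $|r|^2\le Ln$ and the upper bound in \eqref{eq:flat} holds, then (A1) holds. Under (A2) we also have $\|C\|\le L\,\E|U|^2/n\le L^2/\kappa^2$, so (A3) holds after enlarging $L$. This covers the Gaussian ensemble with row and column correlations of \cite{Castedo}. It also covers sums of a bounded number of terms $PWP'$ and $PW^\top P'$, where $P,P'$ are deterministic with bounded norm and $W$ has independent $\cN(0,1/n)$ entries. In both cases $v^2=O(1/n)$.

Condition (A2) has a spectral meaning. By Lehner's formula \cite{Lehner}, the number
\[
\lambda_{\rm free}=\inf_{Y\succ0}\lambda_{\max}\big(Y^{-1}+\sym A+\E[HYH]\big)
\]
is the upper edge of the free model of $\sym\Sigma$. For Gaussian matrices satisfying (A1) and $v=o(\log^{-3/2}n)$, the results of \cite{BBvH,BCSvH} give $\lambda(\Sigma)-\lambda_{\rm free}\to0$ and $\|X\|\le2\sqrt L+o(1)$. For such matrices (A2) implies $\PP(\Omega)\to1$. Conversely, $\PP(\Omega)\to1$ implies (A2) for large $n$, with other constants. Here the upper bound on $Y$ is obtained by replacing $Y$ with $(Y^{-1}+\eta I)^{-1}$ for a small $\eta>0$.

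\section{Applications}\label{sec:app}

\subsection{General variance and correlation profiles}

Let $A=0$ and $r\in(0,L]^n$. Suppose that the pairs $(X_{ij},X_{ji})$, $i\le j$, are independent. Write $v_{ij}=\E X_{ij}^2$ and $\mathcal V_{ij}=\E X_{ij}X_{ji}$. For $Y=\diag(y)$ with $y\in(0,L]^n$, condition (A2) becomes
\begin{equation}\label{eq:prof}
\frac1{y_i}+\frac14\sum_j(v_{ij}+v_{ji}+2\mathcal V_{ij})\,y_j\le1-2\kappa\qquad(1\le i\le n).
\end{equation}
In the variables $\delta_i=1/(1+\zeta_i)$, the system of \cite[Conjecture 2]{CG} reads
\begin{equation}\label{eq:CG}
\delta_i=1-\sum_j\mathcal V_{ij}\frac{\PP(r_j+\sqrt{p_j}\,\xi\ge0)}{\delta_j},\qquad
p_i=\sum_jv_{ij}\frac{\E(r_j+\sqrt{p_j}\,\xi)_+^2}{\delta_j^2}.
\end{equation}
The following corollary proves that conjecture under the stated hypotheses.

\begin{corollary}\label{cor:prof}
Under \eqref{eq:prof}, the system \eqref{eq:CG} has exactly one solution with $p\ge0$ and $\delta>0$. Assume also that $\E X_{ij}^4\le Lv_{ij}^2$, that $\PP(\Omega)\to1$, and that one of the following holds:
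\begin{enumerate}
\item[(i)] $\max v_{ij}\le L/n$;
\item[(ii)] $\max v_{ij}\le L/\log n$, and all row and column sums of $(v_{ij})$ are at most $1/4-\kappa$.
\end{enumerate}
Then the quadratic Wasserstein distance between the empirical measure of $u^\star$ and the mixture $\frac1n\sum_i\mathcal L\big((r_i+\sqrt{p_i}\,\xi)_+/\delta_i\big)$ tends to zero.
\end{corollary}

\begin{proof}
If $R$ is diagonal, so are $\cT(R)$ and $\nabla h$. The construction of Appendix~\ref{app:fp} can therefore be carried out among diagonal matrices $R$. With $\delta_i=M_{ii}$ and $p_i=C_{ii}$, it gives $h_i(z)=(r_i+z_i)_+/\delta_i$ and $R_{ii}=\PP(r_i+\sqrt{p_i}\,\xi\ge0)/\delta_i$. This last identity survives the removal of the regularization because $r_i>0$. Hence \eqref{eq:CG} holds.

Conversely, a solution of \eqref{eq:CG} with $\delta>0$ defines $h$ and $R$ by the same formulas. The map $C\mapsto\cS(\E UU^\top)$ preserves the compact convex set of positive semidefinite matrices with diagonal $p$, so it has a fixed point. By Gaussian integration by parts, $(C,R)$ then solves \eqref{eq:fp}. Theorem~\ref{th:fp} determines $p$ and the law of $U$, hence also $\delta$.

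We next bound $p$. In case (i), $p_i\le L\,\E|U|^2/n$ is bounded. In case (ii), \eqref{eq:prof} holds with $y_i=2$, so $\delta_i\ge1/2$ by \eqref{eq:coer} below. Thus $\max p_i\le(1-4\kappa)(L^2+\max p_i)$. In both cases $p$ and $m$ have bounded entries. Moreover,
\[
\cS(xx^\top)\preceq2\diag\Big(\sum_jv_{ij}x_j^2\Big)_{i\le n}.
\]
After enlarging $L$, this gives (A3). It also gives (A1), by Bernstein's inequality and a union bound over the rows. Taking one summand $X_k$ for each pair gives $\theta^2=O(\max v_{ij})$, so Theorem~\ref{th:eq} yields $|u^\star-U|=o(\sqrt n)$.

Finally, by the Gaussian Poincar\'e inequality, $\frac1n\sum_if(U_i)$ has variance $O(1/n)$ for every Lipschitz $f$. The $U_i$ have bounded fourth moments. So the Wasserstein distance from the empirical measure of $U$ to its mean tends to zero.
\end{proof}

\subsection{Competition generated by predation}

Suppose that all random interactions are of predator--prey type, $X^\top=-X$, and that $A\preceq(1-3\kappa)I$ is symmetric. Then $H=0$, and (A2) holds with $Y=I/\kappa$ for $L\ge1/\kappa$, whatever the strength of predation. We also have $\cT=-\cS$.

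If $R$ is symmetric, so is $M$, and $h$ is the gradient of a convex function. The construction of Appendix~\ref{app:fp} can thus be carried out among symmetric matrices. It gives $R\succeq0$ and
\[
U=\operatorname*{arg\,max}_{u\ge0}\Big\{\ip{r+Z}{u}-\tfrac12\ip{u}{(I-A+\cS(R))u}\Big\},\qquad \cS(R)\succeq0 .
\]
Under the hypotheses of Theorem~\ref{th:eq}, and for small $\theta$, predation of mean zero therefore acts on the equilibrium as symmetric competition with niche-overlap matrix $\cS(R)$.

For instance, let $X=\Pi W-W^\top\Pi$, where $W$ has independent $\cN(0,1/n)$ entries and $\Pi$ is a symmetric matrix of bounded norm. Think of $\Pi^2$ as a matrix of similarities between species. Then
\[
\cS(R)=\frac{\tr R}{n}\,\Pi^2+\frac{\tr(\Pi^2R)}n\,I-\frac1n(\Pi^2R+R\Pi^2).
\]
The last term has norm $O(1/n)$. The second is extra self-regulation, as in the profile model. The first says that species compete in proportion to their similarity, with a weight equal to the mean response $\tr R/n$.

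\subsection{Correlations created by assembly}

Take the Gaussian block model with $K$ communities of fixed proportions $\alpha_k>0$, variances $s_{kl}^2/n>0$ and reciprocal correlations $|\rho_{kl}|<1$. Let $A=0$ and $r=\mathbf 1$, and assume \eqref{eq:prof}. By Section~\ref{sec:ex}, all four theorems apply. By uniqueness, the solution of \eqref{eq:CG} has a constant value $(\sigma_k^2,\delta_k)$ on community $k$.

The off-diagonal entries of $C$ are $\mathcal V_{ij}\E U_iU_j$, so $\|C-\diag p\|_\HS=O(1)$. Replacing $C^{-1}$ by $\diag(p)^{-1}$ therefore changes $C^{-1}Z$ and $C^{-1}\widetilde\Sigma u^\star$ by $O(1)$, and $C^{-1}Z^\star$ by $o(\sqrt n)$. For $i$ in community $k$ and $j$ in community $l$, Theorem~\ref{th:fing} gives
\begin{equation}\label{eq:block}
\Sigma_{ij}=\widetilde\Sigma_{ij}+\frac{s_{kl}^2\,\bar a_iu_j^\star+\rho_{kl}s_{kl}s_{lk}\,\bar a_ju_i^\star}{n}+E_{ij},\qquad
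\bar a_i=\frac{Z_i^\star-(\widetilde\Sigma u^\star)_i}{\sigma_k^2},
\end{equation}
with $\|E\|_\HS\to0$. The corrections on the diagonal are absorbed in $E$ because $\max_iu_i^\star=o(\sqrt n)$. Up to $E$, assembly is a perturbation of rank at most $2K$.

Let $S_k$ be the set of survivors in community $k$. Put $\gamma_k=\PP(\sigma_k\xi>-1)$ and $m_k=\E(1+\sigma_k\xi)_+/\delta_k$, and let $\varphi_k$ be the density of $\cN(0,\sigma_k^2)$ at $1$. Fix $k$ and $l$, and set
\[
b=\alpha_ls_{kl}^2m_l/\sigma_k^2,\qquad b'=\alpha_l\rho_{kl}s_{kl}s_{lk}\varphi_l .
\]

\begin{corollary}
In this block model, as $i$ ranges over $S_k$, the sums $\sum_{j\in S_l}\Sigma_{ij}$ have empirical mean $(b\sigma_k^2\varphi_k+b'm_k)/\gamma_k+o(1)$ and empirical variance
\[
\alpha_ls_{kl}^2\gamma_l-b^2\sigma_k^2+(b+b'/\delta_k)^2\Var(\sigma_k\xi\mid\sigma_k\xi>-1)+o(1).
\]
\end{corollary}

\begin{proof}
As in Corollary~\ref{cor:prof}, the empirical law of $Z^\star$ on community $l$ approaches $\cN(0,\sigma_l^2)$ in quadratic Wasserstein distance, and $u_j^\star=(1+Z_j^\star)_+/\delta_l$ there. Given $x^\star$, the vector $\widetilde\Sigma u^\star$ is centered with covariance of bounded norm. Hence $\frac1n\sum_{S_l}u_j^\star=\alpha_lm_l+o(1)$ and $\frac1n\sum_{S_l}\bar a_j=\alpha_l\varphi_l+o(1)$. By \eqref{eq:block}, on community $k$ and up to a vector of norm $o(\sqrt n)$,
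\[
\Sigma\mathbf 1_{S_l}=\widetilde\Sigma(\mathbf 1_{S_l}-bu^\star)+bZ^\star+b'u^\star .
\]
Given $x^\star$, the first term is a centered Gaussian vector with covariance of bounded norm. Its coordinates have variance $\alpha_ls_{kl}^2\gamma_l-b^2\sigma_k^2+o(1)$. Chebyshev's inequality now gives the first two empirical moments over $S_k$.
\end{proof}

If the survivors were independent of $\Sigma$, the mean would be $0$ and the variance would be $\alpha_ls_{kl}^2\gamma_l$. When $\rho_{kl}=0$, the true mean is positive and the true variance is smaller. Assembly thus creates facilitation between survivors and negative correlations along rows, in line with the homogeneous predictions of \cite{Bunin16,Barbier21}.

\section{Discussion}\label{sec:disc}

Within the range of our assumptions, the equilibrium depends on the disorder only through its covariance, which enters in three ways. The map $\cS$ sets the effective noise, the map $\cT$ sets the effective interactions, and, in the Gaussian case, the map $\cK$ sets the fingerprint. Variance and correlation profiles are special because $\cT$ preserves diagonal matrices. This is why scalar equations suffice for them.

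Several restrictions remain. Our stability condition is of Volterra--Lyapunov type. Deterministic weights can be included by conjugating $\Sigma$ with a positive diagonal matrix, but we do not reach the larger region of stability predicted in \cite{Bunin17}. For general sparse matrices, (A3) must be checked on the solution of \eqref{eq:fp}. For non-Gaussian matrices, the same is true of the term of \eqref{eq:theta} that involves $m$. That term excludes the localized mean behind the failure of universality in \cite[Example 1.1]{LWF}. We have not optimized the exponent in \eqref{eq:main}. Finally, the description of the post-assembly matrix is proved only for Gaussian interactions.

\begin{thebibliography}{99}\small
\bibitem{May} R. M. May. Will a large complex system be stable? \emph{Nature} 238 (1972).
\bibitem{Bunin17} G. Bunin. Ecological communities with Lotka--Volterra dynamics. \emph{Phys. Rev. E} 95 (2017).
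\bibitem{AHMN} I. Akjouj, W. Hachem, M. Ma\"ida, J. Najim. Equilibria of large random Lotka--Volterra systems with vanishing species: a mathematical approach. arXiv:2302.07820.
\bibitem{Hachem} W. Hachem. Approximate message passing for sparse matrices with application to the equilibria of large ecological Lotka--Volterra systems. \emph{Stochastic Process. Appl.} 170 (2024).
\bibitem{GHN1} M.-Y. Gueddari, W. Hachem, J. Najim. Elliptic approximate message passing and an application to theoretical ecology. \emph{Random Matrices Theory Appl.} (2025).
\bibitem{GHN2} M.-Y. Gueddari, W. Hachem, J. Najim. Approximate message passing for general non-symmetric random matrices. arXiv:2503.20409.
\bibitem{CG} M. Clenet, M.-Y. Gueddari. Approximate message passing for block-structured ecological systems. arXiv:2603.01774.
\bibitem{Castedo} S. Castedo, J. Holmes, J. W. Baron, T. Galla. Generalised correlations in disordered dynamical systems: insights from the many-species Lotka--Volterra model. arXiv:2409.12751.
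\bibitem{Barbier18} M. Barbier, J.-F. Arnoldi, G. Bunin, M. Loreau. Generic assembly patterns in complex ecological communities. \emph{Proc. Natl. Acad. Sci. USA} 115 (2018).
\bibitem{Bunin16} G. Bunin. Interaction patterns and diversity in assembled ecological communities. arXiv:1607.04734.
\bibitem{Barbier21} M. Barbier, C. de Mazancourt, M. Loreau, G. Bunin. Fingerprints of high-dimensional coexistence in complex ecosystems. \emph{Phys. Rev. X} 11 (2021).
\bibitem{Baron} J. W. Baron, T. J. Jewell, C. Ryder, T. Galla. Breakdown of random-matrix universality in persistent Lotka--Volterra communities. \emph{Phys. Rev. Lett.} 130 (2023).
\bibitem{AEK} O. Ajanki, L. Erd\H{o}s, T. Kr\"uger. Stability of the matrix Dyson equation and random matrices with correlations. \emph{Probab. Theory Related Fields} 173 (2019).
\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234 (2023).
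\bibitem{BvH} T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34 (2024).
\bibitem{BMN} R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. arXiv:1708.03950.
\bibitem{Reeves} G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782.
\bibitem{LWF} M. Lovig, T. Wang, Z. Fan. On universality of non-separable approximate message passing algorithms. arXiv:2506.23010.
\bibitem{Takeuchi} Y. Takeuchi. \emph{Global Dynamical Properties of Lotka--Volterra Systems}. World Scientific, 1996.
\bibitem{Lehner} F. Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121 (1999).
\bibitem{BCSvH} A. S. Bandeira, G. Cipolloni, D. Schr\"oder, R. van Handel. Matrix concentration inequalities and free probability II. arXiv:2406.11453.
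\bibitem{Lehec} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013).
\bibitem{Marton} K. Marton. A measure concentration inequality for contracting Markov chains. \emph{Geom. Funct. Anal.} 6 (1996).
\bibitem{AW} R. Adamczak, P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields} 162 (2015).
\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, Springer, 1986.
\bibitem{Bolthausen} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325 (2014).
\bibitem{DM} D. Donoho, A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probab. Theory Related Fields} 166 (2016).
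\bibitem{Ros} V. Ros, F. Roy, G. Biroli, G. Bunin, A. M. Turner. Generalized Lotka--Volterra equations with random, non-reciprocal interactions: the typical number of equilibria. arXiv:2212.01837.
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:fp}}\label{app:fp}

\subsection{Two inequalities}

If $u,s,u',s'\ge0$ and $\ip us=\ip{u'}{s'}=0$, then
\begin{equation}\label{eq:mono}
\ip{u-u'}{s-s'}\le0 .
\end{equation}
For a matrix $R$, put $D=\sym R-R^\top Y^{-1}R$, and let $\mathcal D=\{R:D\succeq0\}$. This set is closed, convex and contains $0$. Its elements satisfy $\|R\|\le L$ and $0\preceq D\preceq LI$. Since $X^\top=2H-X$,
\[
\ip x{\cT(R)x}=2\E\ip{Hx}{RXx}-\E\ip{Xx}{RXx}\le\ip x{\E[HYH]x}-\E\ip{Xx}{DXx}.
\]
By (A2), it follows that
\begin{equation}\label{eq:coer}
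\ip x{Mx}\ge\kappa|x|^2+\ip x{Y^{-1}x}+\tr\big(D\,\cS(xx^\top)\big).
\end{equation}
Let $R\in\mathcal D$. Then $h$ is well defined. By \eqref{eq:mono}, its increments satisfy $\ip{\Delta h}{M\Delta h}\le\ip{\Delta h}{\Delta z}$. Hence $h$ is $1/\kappa$-Lipschitz, and $\nabla h\in\mathcal D$ almost everywhere. In the same way, $h(z)$ is jointly continuous in $(R,z)$ and $|h(z)|\le|r+z|/\kappa$.

By the \emph{linear part} of a random vector we mean its coordinatewise $L^2$ projection onto the span of all the centered, jointly Gaussian variables under consideration. If $RC=\E[h(Z)Z^\top]$, then the linear part of $h(Z)$ is $RZ$. Indeed, each of these Gaussian variables is a linear function of $Z$ plus a centered variable independent of $Z$.

Suppose that $\zeta$ is a centered Gaussian vector, that $\Delta$ has linear part $R\zeta$, and that $\ip\Delta{M\Delta}\le\ip\Delta{\zeta+b}$ for a fixed vector $b$. Bessel's inequality gives
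\[
\E\ip\Delta\zeta=\tr(D\Cov\zeta)+\E\ip{R\zeta}{Y^{-1}R\zeta}\le\tr(D\Cov\zeta)+\E\ip\Delta{Y^{-1}\Delta}.
\]
Together with \eqref{eq:coer}, this yields
\begin{equation}\label{eq:energy}
\kappa\,\E|\Delta|^2+\tr\big(D\,\cS(\E\Delta\Delta^\top)\big)\le\tr(D\Cov\zeta)+\E\ip\Delta b .
\end{equation}

\subsection{Existence}

Fix $\eps\in(0,1]$ and $\varrho>0$. For $R\in\mathcal D$ and $Q\succeq0$ with $\tr Q\le\varrho$, take $Z\sim\cN(0,C)$ with $C=\cS(Q)+\eps^2I$, and let $U=h(Z)$. Consider the map
\[
(Q,R)\longmapsto\Big(\frac{\varrho\,\E UU^\top}{\max(\varrho,\E|U|^2)},\ \E\nabla h(Z)\Big).
\]
It sends this compact convex set into itself. It is continuous because $\E\nabla h(Z)=\E[UZ^\top]C^{-1}$. By Brouwer's theorem it has a fixed point, at which $C\preceq\cS(\E UU^\top)+\eps^2I$. Applying \eqref{eq:energy} with $(\Delta,\zeta,b)=(U,Z,r)$ gives
\[
\kappa\,\E|U|^2\le|r|\,\|U\|_2+\eps^2Ln .
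\]
If $\varrho$ is large enough, independently of $\eps$, we get $\E|U|^2<\varrho$, so $Q=\E UU^\top$. Let $\eps\to0$ along a subsequence on which $(Q,R)$ converges. The limit solves \eqref{eq:fp}, with $R\in\mathcal D$ and $\|U\|_2\le|r|/\kappa$.

\subsection{Uniqueness}

Let $(C_1,R_1)$ and $(C_2,R_2)$ be two solutions. The cross-covariances of the jointly Gaussian couplings of $Z_1$ and $Z_2$ form a compact convex set. The continuous map $\E Z_1Z_2^\top\mapsto\cS(\E U_1U_2^\top)$ preserves this set. Indeed, its value is the cross-covariance of $(XU_1,XU_2)$, where $X$ is taken independent of $(Z_1,Z_2)$. By Brouwer's theorem, we can choose the coupling so that $(Z_1,Z_2)$ and $(XU_1,XU_2)$ have the same covariance. Put
\[
\Delta=U_1-U_2,\quad \zeta=Z_1-Z_2,\quad P=R_1Z_1-R_2Z_2,\quad \Psi=R_1XU_1-R_2XU_2 .
\]
Then $P$ is the linear part of $\Delta$, the pairs $(\zeta,P)$ and $(X\Delta,\Psi)$ have the same covariance, and $\Lambda_1U_1-\Lambda_2U_2=\E_X[X\Psi]$. By \eqref{eq:mono},
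\begin{align*}
\E\ip\Delta{(I-A)\Delta}&\le\E\ip P\zeta+\E\ip\Delta{X\Psi}=2\,\E\ip{H\Delta}\Psi\\
&\le\E\ip\Delta{\E[HYH]\Delta}+\E\ip P{Y^{-1}P}\le\E\ip\Delta{(\E[HYH]+Y^{-1})\Delta}.
\end{align*}
Now (A2) forces $\Delta=0$. Hence $\zeta$, $P$ and $\Psi$ vanish, so $Z_1=Z_2$ and $\Lambda_1U_1=\Lambda_2U_2$. It follows that $C_1=C_2$ and $R_1C_1=R_2C_1$. \qed

\section{A coupling for approximate message passing}\label{app:amp}

We first sample the Gaussian vectors predicted by AMP, and then tilt the law of the matrix so that they become a true orbit. The tilted law turns out to be close to the original one in relative entropy. The tilt is a discrete analogue of the entropy-minimizing drift discussed in \cite{Lehec}. We return to the original law by a sequential coupling in the manner of Marton \cite{Marton}.

In this appendix the dimension is $N$, the map $h:\RR^N\to\RR^N$ is any Lipschitz map, and $Z\sim\cN(0,C)$ with $C\succ0$. Put
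\[
U=h(Z),\quad w=C^{-1}Z,\quad m=\E U,\quad Q=\E UU^\top,\quad R=\E\nabla h(Z)=\E Uw^\top,
\]
and $\Lambda=\cT(R)$, $G=\cS(UU^\top)$. Define $\theta$ by \eqref{eq:theta}, with $N$ in place of $n$. Let $B\ge2$ be an upper bound for
\[
\operatorname{Lip}(h),\quad\|C\|,\quad\|C^{-1}\|,\quad|m|^2/N,\quad\|\E X^\top X\|,\quad\E\|\cS(\xi\xi^\top)\| .
\]
The symbols $\lesssim$ and $O(\cdot)$ hide a factor $B^c$, where $c$ is an absolute constant. We write $\E_X$ for the expectation over $X$ with $Z$ held fixed. Define a random linear form on matrices by
\[
\phi(W)=\ip w{WU}-\tr(WR).
\]

\subsection{An approximate Wick formula}

\begin{lemma}\label{lem:wick}
Let $F=\E_X[\phi(X)XU]-\cS(Q)w-\Lambda U$. Then
\[
\E|F|^2+\E\|G-\cS(Q)\|_\HS^2\lesssim Nv^2 .
\]
\end{lemma}

\begin{proof}
The pair $(U,w)$ is a Lipschitz image of $Z$, so it satisfies a Poincar\'e inequality with constant $\lesssim1$. We iterate this inequality, as in \cite{AW}. Let $\mathfrak t(x,y,z)=\E[Xx\,\ip{Xy}z]$. Then
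\[
F=\mathfrak t(U,U,w)-\cK(R^\top)U-\cS(Q)w-\Lambda U
\]
is a cubic polynomial in $(U,w)$. Taking derivatives in these variables,
\[
\E|F|^2\lesssim|\E F|^2+\|\E\nabla F\|_\HS^2+\|\E\nabla^2F\|_\HS^2+\|\nabla^3F\|_\HS^2 .
\]
We have $\E\,\mathfrak t(x,U,w)=\cK(R^\top)x$, $\E\,\mathfrak t(U,x,w)=\Lambda x$ and $\E\,\mathfrak t(U,U,x)=\cS(Q)x$. Hence $\E\nabla F=0$. Since $\E w=0$, the last two terms are controlled by
\begin{gather*}
\|\mathfrak t(m,\cdot,\cdot)\|_\HS^2=\|\mathfrak t(\cdot,m,\cdot)\|_\HS^2=\sum_i\|\cK(e_im^\top)\|_\HS^2\le v^2\,\E|Xm|^2\lesssim Nv^2,\\
\|\mathfrak t\|_\HS^2=\tr\cK^2\le v^2\,\E\|X\|_\HS^2\lesssim Nv^2 .
\end{gather*}
For the first term, write $\bar U=U-m$. Then $\E F=\E\,\mathfrak t(\bar U,\bar U,w)=\E[Xf(X)]$, where $f(W)=\E[\bar U\ip{W\bar U}w]$ is linear in $W$. The Poincar\'e inequality gives
\[
f_i(W)^2\le\Var(U_i)\Var\ip{W\bar U}w\lesssim\|W\|_\HS^2 .
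\]
Thus $\E f_i(X)^2\lesssim v^2$, and $|\E F|^2\le\|\E XX^\top\|\,\E|f(X)|^2\lesssim Nv^2$.

The matrix $G-\cS(Q)=\mathfrak t(U,U,\cdot)-\cS(Q)$ is a centered quadratic polynomial in $U$. Two Poincar\'e steps and the same bounds on $\mathfrak t$ control it.
\end{proof}

\subsection{The coupling}

\begin{proposition}\label{prop:amp}
Split the coordinates into consecutive blocks. Suppose that every $X_k$ is block diagonal, and that each block of $h(z)$ depends only on strictly earlier blocks of $z$. Suppose also that $C=\cS(Q)+\eps^2I$ with $1\le\eps^{-2}\le B$, and that $\theta\le1$. Then $X$ and $Z$ can be coupled so that
\[
\E|XU-Z-\Lambda U|\le2\eps\sqrt N+O\big(\sqrt{N\theta}\big).
\]
\end{proposition}

\begin{proof}
Let $\nu_k$ be the law of $X_k$, and write $\nu_k(f)=\int f(W)\,\nu_k(dW)$. Set
\[
y(W)=WU,\qquad G_k=\nu_k(yy^\top),\qquad\Gamma_k=\eps^2I+\sum_{l>k}G_l,\qquad P_k=\Gamma_k^{-1/2}G_k\Gamma_k^{-1/2}.
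\]
These are functions of $Z$, and $\sum_kG_k=G$. By the Cauchy--Schwarz inequality, any scalar functions $f_k$ satisfy
\begin{equation}\label{eq:bessel}
\Big|\sum_k\nu_k(f_ky)\Big|^2\le\|G\|\sum_k\nu_k(f_k^2).
\end{equation}

\emph{Step 1: the tilted matrix.} Let $[s]$ be the projection of $s\in\RR$ onto $[-1/4,1/4]$. Sample $Z$ and put $\beta_0=0$. We construct $X_1',\dots,X_q'$ in turn, with $\cF_k=\sigma(Z,X_1',\dots,X_k')$. Given $\cF_{k-1}$, define two functions of $W$,
\[
\psi_k=\phi+\ip{\beta_{k-1}}y,\qquad\chi_k=[\psi_k]-\nu_k([\psi_k]).
\]
Then $|\chi_k|\le1/2$. Draw $X_k'$ from the probability measure $(1+\chi_k)\nu_k$, and set
\[
y_k'=X_k'U\,\mathbf 1_{\{|X_k'U|\le1\}},\qquad\beta_k=\beta_{k-1}-\Gamma_k^{-1}\big(y_k'-\E[y_k'\mid\cF_{k-1}]\big).
\]
Given $Z$, the sequence $(\beta_k)$ is a centered martingale. Finally, define
\[
X'=\sum_kX_k',\qquad\xi'=\eps^{-1}(Z+\Lambda U-X'U).
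\]

\emph{Step 2: moments.} The Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier} states that
\[
\E\Phi(f(Z)-\E f(Z))\le\E\Phi\big(\tfrac\pi2\nabla f(Z)Z'\big)
\]
for convex $\Phi$ and locally Lipschitz $f$, where $Z'$ is an independent copy of $Z$. Given $Z$, the vector $\nabla h(Z)Z'$ is Gaussian with covariance at most $B^3I$. So for every seminorm $\mathfrak n$,
\[
\|\mathfrak n(U-m)\|_{12}\lesssim\|\mathfrak n(\xi)\|_{12}\lesssim\|\mathfrak n(\xi)\|_2 .
\]
Apply this to $\mathfrak n(x)=|Wx|$ and to $\mathfrak n(x)=\|\cS(xx^\top)\|^{1/2}$, noting that $\cS(mm^\top)\preceq C$. Apply the Maurey--Pisier inequality also to the centered variable $\phi(W)$, whose gradient in $Z$ is $C^{-1}WU+\nabla h(Z)^\top W^\top w$. We obtain
\begin{equation}\label{eq:mom1}
\E\|G\|^6\lesssim1,\qquad\|WU\|_8+\|\phi(W)\|_8\lesssim\|W\|_\HS+|Wm| .
\end{equation}

For a unit vector $x$, the martingale $\ip x{\beta_k}$ has increments bounded by $2\eps^{-2}$. Its predictable quadratic variation is at most
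\[
\frac32\sum_k\ip x{\Gamma_k^{-1}G_k\Gamma_k^{-1}x}\le\frac32\Big(1+\frac{\|G\|}{\eps^2}\Big)\sum_k\ip x{(\Gamma_k^{-1}-\Gamma_{k-1}^{-1})x}\lesssim1+\|G\| .
\]
Here we used $\Gamma_k^{-1}-\Gamma_{k-1}^{-1}=\Gamma_k^{-1/2}P_k(I+P_k)^{-1}\Gamma_k^{-1/2}$. The Burkholder--Rosenthal inequality then gives $\E[\ip x{\beta_k}^4\mid Z]\lesssim(1+\|G\|)^2$. Combining this with \eqref{eq:mom1}, and integrating over $W$, we get
\begin{equation}\label{eq:mom2}
\E|\beta_q|^2+\E\sum_k\nu_k(\psi_k^2)\lesssim N,\qquad\E\Big[(1+\|G\|)\sum_k\nu_k(\psi_k^4+|y|^4)\Big]\lesssim N\theta^2 .
\end{equation}
Since $\nu_k(\chi_k^2)\le\nu_k(\psi_k^2)$ and $\nu_k(|\chi_k|^3)\le8\nu_k(|\psi_k|^3)$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:mom3}
\E\sum_k\nu_k\big(|\chi_k|^3+|\chi_k||y|^2\big)\lesssim N\theta .
\end{equation}

\emph{Step 3: the residual.} Because $\nu_k(y)=0$,
\[
\E[X_k'U\mid\cF_{k-1}]=\nu_k(\phi y)+G_k\beta_{k-1}+\nu_k\big(([\psi_k]-\psi_k)y\big).
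\]
Let $d_k$ be $X_k'U-y_k'$ minus its conditional mean given $\cF_{k-1}$. Then
\[
X_k'U=\nu_k(\phi y)+\Gamma_{k-1}\beta_{k-1}-\Gamma_k\beta_k+\nu_k\big(([\psi_k]-\psi_k)y\big)+d_k .
\]
We sum over $k$. The $d_k$ are orthogonal, and $\E|d_k|^2\le\frac32\E\nu_k(|y|^4)$. The preceding term is controlled by \eqref{eq:bessel}, \eqref{eq:mom2} and the inequality $|[s]-s|\le s^2$. Moreover, $\sum_k\nu_k(\phi y)=Z-\eps^2w+\Lambda U+F$. By Lemma~\ref{lem:wick},
\[
\|\xi'-\eps(w+\beta_q)\|_2\lesssim\sqrt N\,\theta .
\]
As $\E[\beta_q\mid Z]=0$, it follows that
\begin{equation}\label{eq:res}
\E|\xi'|^2\le\eps^2\tr C^{-1}+\eps^2\E|\beta_q|^2+O(N\theta).
\end{equation}

\emph{Step 4: the entropy.} For fixed $X'$, the map $z\mapsto z+(\Lambda-X')h(z)$ adds to each block a function of the earlier blocks. It is therefore a bijection that preserves Lebesgue measure. The relative entropy of the law of $(\xi',X_1',\dots,X_q')$ with respect to $\cN(0,I)\otimes\nu_1\otimes\dots\otimes\nu_q$ is thus
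\begin{equation}\label{eq:ent}
\mathcal H=\E\sum_k\nu_k\big((1+\chi_k)\log(1+\chi_k)\big)+\frac12\E|\xi'|^2-\frac N2-\frac12\log\det(C/\eps^2).
\end{equation}
For $|s|\le1/2$,
\begin{equation}\label{eq:log}
s^2/3\le(1+s)\log(1+s)-s\le s^2/2+|s|^3 .
\end{equation}
By \eqref{eq:mom3}, and because $\E[\beta_{k-1}\mid Z]=0$, the first term of \eqref{eq:ent} is at most
\begin{equation}\label{eq:cost}
\frac12\E\,\E_X\phi(X)^2+\frac12\E\sum_k\ip{\beta_{k-1}}{G_k\beta_{k-1}}+O(N\theta).
\end{equation}
Both $R$ and $\Lambda$ are strictly block lower triangular, so $\tr(\Lambda R)=0$. Since $\phi(W)$ is centered for each $W$,
\begin{equation}\label{eq:cost1}
\E\,\E_X\phi(X)^2=\E\ip w{\cS(Q)w+\Lambda U+F}=N-\eps^2\tr C^{-1}+O(N\theta).
\end{equation}
The increments of $(\beta_k)$ are orthogonal given $Z$, so
\begin{align}
\E\sum_k\ip{\beta_{k-1}}{G_k\beta_{k-1}}+\eps^2\E|\beta_q|^2
&=\E\sum_k\ip{\beta_k-\beta_{k-1}}{\Gamma_k(\beta_k-\beta_{k-1})}\notag\\
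&\le\E\sum_k\nu_k\big((1+\chi_k)\ip y{\Gamma_k^{-1}y}\big)\notag\\
&\le\E\sum_k\log\det(I+P_k)+O(N\theta)\notag\\
&\le\log\det(C/\eps^2)+O(N\theta).\label{eq:cost2}
\end{align}
The third line uses \eqref{eq:mom2}, \eqref{eq:mom3}, the bound $\tr P_k\le\log\det(I+P_k)+(\tr P_k)^2$, and $(\tr P_k)^2\lesssim\nu_k(|y|^4)$. For the fourth line, the sum telescopes to $\log\det(I+G/\eps^2)$, and $\log\det$ is concave. Inserting \eqref{eq:res} and \eqref{eq:cost}--\eqref{eq:cost2} into \eqref{eq:ent}, the leading terms cancel:
\[
\mathcal H\lesssim N\theta .
\]
The variational formula for the entropy, applied to $|\xi'|^2/4$, gives $\E|\xi'|^2\le4\mathcal H+2N\log2$. Hence $\E|X'U-Z-\Lambda U|\le2\eps\sqrt N+O(\sqrt{N\theta})$.

\emph{Step 5: return to the original law.} Given only $X_1',\dots,X_{k-1}'$, the matrix $X_k'$ has density $1+\bar\chi_k$ with respect to $\nu_k$, where $\bar\chi_k(W)=\E[\chi_k(W)\mid X_1',\dots,X_{k-1}']$. By the chain rule for the entropy and \eqref{eq:log},
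\begin{equation}\label{eq:chain}
\E\sum_k\nu_k(\bar\chi_k^2)\le3\mathcal H .
\end{equation}
Using fresh randomness, set $X_k=X_k'$ with probability $\min\{1,1/(1+\bar\chi_k(X_k'))\}$. Otherwise draw $X_k$ from the probability measure proportional to $(\bar\chi_k)_-\nu_k$. Given $(X_l,X_l')_{l<k}$, the law of $X_k$ is exactly $\nu_k$. So $X=\sum_kX_k$ has the required law.

Now condition on $Z$ as well as on $(X_l,X_l')_{l<k}$. On the event that $X_k'$ is replaced, its sub-probability density is
\[
(1+\chi_k)\frac{(\bar\chi_k)_+}{1+\bar\chi_k}\le\frac32(\bar\chi_k)_+ .
\]
Since $\nu_k((\bar\chi_k)_+)=\nu_k((\bar\chi_k)_-)$, the sub-probability density of $X_k$ on that event is at most $\frac32(\bar\chi_k)_-$. The conditional mean of $(X_k-X_k')U$ is therefore $\nu_k(f_ky)$ for some $f_k$ with $|f_k|\le\frac32|\bar\chi_k|$. Its conditional second moment is at most $3\nu_k(|\bar\chi_k||y|^2)$. Split the sum over $k$ into its conditional means and a martingale. By \eqref{eq:bessel}, \eqref{eq:mom1}, \eqref{eq:mom2} and \eqref{eq:chain},
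\[
\E|(X-X')U|\lesssim(\mathcal H\,\E\|G\|)^{1/2}+(\mathcal H\,N\theta^2)^{1/4}\lesssim\sqrt{N\theta}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:eq}}\label{app:eq}

Here $c$ denotes constants that depend only on $L$ and $\kappa$. Recall that $R\in\mathcal D$, so $\|\Lambda\|\le L^2$. If $\theta=0$, then $X=0$ and there is nothing to prove. If $\theta$ is bounded below, any coupling will do. So we assume that $\theta$ is small and positive. As in \cite{Bolthausen,DM}, we start the iteration at its fixed point and show that consecutive iterates merge.

\subsection{The stationary iteration}

Let $\xi^0,\xi^1,\dots$ be independent standard Gaussian vectors. Put $Z^0=C^{1/2}\xi^0$ and $U^t=h(Z^{t-1})$. Define recursively a centered Gaussian sequence $(Z^t)_{t\ge1}$, independent of $(\xi^t)$, by
\[
\E Z^sZ^{t\top}=\cS(\E U^sU^{t\top}).
\]
By \eqref{eq:fp}, each $Z^t$ has law $\cN(0,C)$. Put $e_t=\tr(D\Cov(Z^t-Z^{t-1}))\ge0$. Apply \eqref{eq:energy} with $\Delta=U^{t+1}-U^t$, $\zeta=Z^t-Z^{t-1}$ and $b=0$. This gives
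\[
\kappa\,\E|U^{t+1}-U^t|^2+e_{t+1}\le e_t .
\]
On the other hand, $e_1\le cn$ and $e_{t+1}\le L\,\E|Z^{t+1}-Z^t|^2\le L^2\,\E|U^{t+1}-U^t|^2$. So $e_t$ decays geometrically, and for $T\ge2$,
\begin{equation}\label{eq:geom}
\|U^T-U^{T-1}\|_2+\|Z^T-Z^{T-1}\|_2\le ce^{-T/c}\sqrt n .
\end{equation}

\subsection{Regularization}

Fix $\eps\in(0,1]$. Put $\hat U^1=U^1$ and, for $t\ge1$,
\[
\hat Z^t=\check Z^t+\eps\xi^t,\qquad\hat U^{t+1}=h(\hat Z^t)-\E h(\hat Z^t)+m .
\]
Here $(Z^t,\check Z^t)_{t\ge1}$ is centered, jointly Gaussian and independent of $(\xi^t)$. Its covariance is defined recursively to be that of $(X^\circ U^t,X^\circ\hat U^t)_{t\ge1}$, where $X^\circ$ is an independent copy of $X$. The centering keeps the mean equal to $m$, so that $\theta$ remains the relevant parameter. We have
\[
\|\hat Z^t-Z^t\|_2\le\sqrt L\,\|\hat U^t-U^t\|_2+\eps\sqrt n,\qquad\|\hat U^{t+1}-U^{t+1}\|_2\le\kappa^{-1}\|\hat Z^t-Z^t\|_2 .
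\]
Therefore
\begin{equation}\label{eq:gron}
\|\hat U^T-U^T\|_2+\|\hat Z^T-Z^T\|_2\le e^{cT}\eps\sqrt n .
\end{equation}
Let $\hat R=\E\nabla h(\hat Z^{T-1})$. Then
\[
\cT(\hat R)\hat U^{T-1}-\Lambda U^{T-1}=\E_{X^\circ}\big[X^\circ(\hat RX^\circ\hat U^{T-1}-RX^\circ U^{T-1})\big].
\]
It follows that
\begin{equation}\label{eq:ons}
\begin{aligned}
\|\cT(\hat R)\hat U^{T-1}-\Lambda U^{T-1}\|_2&\le\sqrt L\,\|\hat R\check Z^{T-1}-RZ^{T-1}\|_2\\
&\le\sqrt L\,\|\hat R\hat Z^{T-1}-RZ^{T-1}\|_2\le\sqrt L\,\|\hat U^T-U^T\|_2 .
\end{aligned}
\end{equation}
The last step holds because $\hat R\hat Z^{T-1}-RZ^{T-1}$ is the linear part of $\hat U^T-U^T$.

\subsection{Abundances}

Apply Proposition~\ref{prop:amp} in dimension $N=(T+1)n$, with the matrix $I_{T+1}\otimes X$ and the map
\[
(\eps\xi^0,\hat Z^1,\dots,\hat Z^T)\longmapsto(0,\hat U^1,\dots,\hat U^T).
\]
The triangular structure and the covariance identity hold by construction. The Lipschitz constant is at most $c/\eps$. By the Poincar\'e inequality and (A3), we have $\|\Cov\hat Z^1\|\le c$ and
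\[
\|\Cov\hat Z^{t+1}\|\le\|\cS(mm^\top)\|+L\kappa^{-2}\|\Cov\hat Z^t\|+1 .
\]
The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. We may therefore take $B=e^{cT}\eps^{-2}$. The small parameter of the enlarged system is at most $\sqrt{T+1}\,\theta$. Provided that this is at most $1$, the last block of the conclusion gives
\[
\E|X\hat U^T-\hat Z^T-\cT(\hat R)\hat U^{T-1}|\le e^{cT}\big(\eps+\eps^{-c}\theta^{1/2}\big)\sqrt n .
\]
Extend this coupling to $(Z^t)$, using its conditional law given $(\xi^0,\hat Z^1,\dots,\hat Z^T)$. Set $Z=Z^{T-1}$, $U=U^T$ and $\rho=XU-Z-\Lambda U$. Since $\|X\|\le L$ on $\Omega$, the bounds \eqref{eq:geom}--\eqref{eq:ons} give
\[
n^{-1/2}\,\E[|\rho|\mathbf 1_\Omega]\le ce^{-T/c}+e^{cT}\big(\eps+\eps^{-c}\theta^{1/2}\big).
\]
Choose $\eps=\theta^{1/(2c+2)}$, and take for $T$ the integer part of a sufficiently small multiple of $\log(1/\theta)$. The right side is then at most $c\,\theta^{1/c}$, with a new constant $c$.

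Now $MU-r-Z=(I-\Sigma)U-(r-\rho)$. So $U$ solves \eqref{eq:lcp} exactly, with growth rates $r-\rho$. On $\Omega$, \eqref{eq:mono} gives $|u^\star-U|\le|\rho|/\kappa$. Also $Z^\star-Z=(X-\Lambda)(u^\star-U)+\rho$. This proves \eqref{eq:main}.

\subsection{Survivors}

Let $x(z)=r+z+(A+\Lambda)h(z)$, so that $h(z)=x(z)_+$. On $\Omega$ we have $x^\star=x(Z^\star)$, and hence $|x^\star-x(Z)|=o(\sqrt n)$.

If the $i$-th coordinate of $z$ changes by $t$, then $\kappa|\Delta h|^2\le t\,\Delta h_i\le|t||\Delta x_i|$. Consequently $|t|\le|\Delta x_i|+c(|t||\Delta x_i|)^{1/2}$, which gives $|t|\le c|\Delta x_i|$. Since $C\succeq I/L$, the conditional variance of $Z_i$ given the other coordinates is at least $1/L$. It follows that $\PP(|x_i(Z)|\le\eta)\le c\eta$ for every $\eta>0$. The number of species on which the two sets of survivors differ is at most
\[
\#\{i:|x_i(Z)|\le\eta\}+\eta^{-2}|x^\star-x(Z)|^2 .
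\]
Let $n\to\infty$, and then $\eta\to0$. \qed

\section{Proofs of Theorems~\ref{th:post} and~\ref{th:fing}}\label{app:post}

\subsection{The exact conditional law}

We start from a Kac--Rice formula, a tool used in \cite{Ros} to count LV equilibria. Write $X=\cK^{1/2}(g)$, where $g$ is standard Gaussian in $\RR^{n\times n}$, and view $\lambda=\lambda(\Sigma)$ as a function of $g$. Consider the open set $\mathcal O=\{x:\cS(x_+x_+^\top)\succ0\}$. For $x\in\RR^n$ and $S=\{i:x_i>0\}$, put
\[
F_g(x)=x-r-\Sigma x_+,\qquad J_x(g)=\det(I-\Sigma)_{SS}.
\]
For $x\in\mathcal O$, the vector $F_g(x)$ is affine in $g$ and has a non-degenerate Gaussian law. Let $\pi(x)$ be its density at $0$. Let $\mathbb G_x$ be the law of $g$ given $F_g(x)=0$. This is a standard Gaussian measure on an affine subspace. We claim that
\begin{equation}\label{eq:KR}
\E\,\Psi(x^\star,g)=\int_{\mathcal O}\pi(x)\int\Psi(x,g)J_x(g)\,\mathbb G_x(dg)\,dx
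\end{equation}
for every measurable $\Psi\ge0$ that vanishes outside $\mathcal O\times\{\lambda<1\}$.

It suffices to treat a continuous $\Psi$ with compact support in this open set. Let $k_\eta$ be the density of $\cN(0,\eta^2I)$, and consider
\[
\E\int\Psi(x,g)\,k_\eta(F_g(x))\,J_x(g)\,dx .
\]
When $\lambda<1$, problem \eqref{eq:lcp} is uniquely solvable for all growth rates. So $F_g$ is a piecewise affine homeomorphism of $\RR^n$, with Jacobian $J_x(g)>0$. Changing variables in $x$ and letting $\eta\to0$ gives the left side of \eqref{eq:KR}. Taking the expectation first gives the right side. Dominated convergence applies because $\Psi J_x$ and the density of $F_g(x)$ are uniformly bounded on the support of $\Psi$.

\subsection{Proof of Theorem~\ref{th:post}}

We must remove from \eqref{eq:KR} the determinant and the restriction to $\{\lambda<1\}$. A Lipschitz cutoff handles both at once. Let
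\[
\omega=\min\big\{1,\ \big(2(1-\lambda)/\kappa-1\big)_+\big\}.
\]
This function of $g$ equals $1$ when $\lambda\le1-\kappa$, vanishes when $\lambda\ge1-\kappa/2$, and is $2v/\kappa$-Lipschitz. Where $\omega>0$,
\[
\|\nabla_g\log J_x\|_\HS\le v\,\|((I-\Sigma)_{SS})^{-1}\|_\HS\le2v\sqrt n/\kappa .
\]
By \eqref{eq:KR}, under the finite measure $\omega^2\,d\PP$, the conditional law of $g$ given $x^\star=x\in\mathcal O$ is $f_x^2\,\mathbb G_x$, with $f_x$ proportional to $\omega\sqrt{J_x}$. The function $f_x$ is locally Lipschitz, and its gradient along the affine subspace vanishes almost everywhere on $\{f_x=0\}$. Talagrand's transport inequality and the Gaussian logarithmic Sobolev inequality \cite{BGL} give
\[
W_2^2(f_x^2\,\mathbb G_x,\mathbb G_x)\le2\int f_x^2\log f_x^2\,d\mathbb G_x\le4\int|\nabla f_x|^2\,d\mathbb G_x\le\frac{v^2}{\kappa^2}\int_{\{\omega>0\}}\Big(\frac{32}{\omega^2}+8n\Big)f_x^2\,d\mathbb G_x .
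\]

On $\{x^\star\in\mathcal O\}$, define $g^\circ$ as follows. With probability $\omega(g)^2$, obtain it from $g$ through an optimal coupling of these two measures, chosen measurably in $x$. Otherwise draw it afresh from $\mathbb G_{x^\star}$. Given $x^\star$, the law of $g^\circ$ is then $\mathbb G_{x^\star}$. Put $\mathcal E=g-g^\circ$. Since $\omega=1$ on $\Omega'$, integrating the last display against $\omega^2\,d\PP$ gives
\[
\E[\|\mathcal E\|_\HS^2\mathbf 1_{\Omega'}]\le(32+8n)v^2/\kappa^2\le40\,nv^2/\kappa^2 .
\]

Consider the linear map $\mathcal B(g)=\cK^{1/2}(g)u^\star$. Its adjoint is $\mathcal B^*(b)=\cK^{1/2}(bu^{\star\top})$, and $\mathcal B\mathcal B^*=G^\star$. Let $\widetilde g$ be the projection of $g^\circ$ onto $\ker\mathcal B$, plus a fresh standard Gaussian element of $(\ker\mathcal B)^\perp$. If $x^\star\notin\mathcal O$, take $\widetilde g$ entirely fresh. Given $x^\star$, the matrix $\widetilde g$ is standard Gaussian, so it is independent of $x^\star$.

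Set $\widetilde X=\cK^{1/2}(\widetilde g)$. On $\Omega'$ we have $\mathcal B(g^\circ)=x^\star-r-Au^\star$, and therefore $g^\circ=\widetilde g+\mathcal B^*(a)$. Applying $\cK^{1/2}$ to $g=g^\circ+\mathcal E$ gives \eqref{eq:post}. \qed

\subsection{Proof of Theorem~\ref{th:fing}}

The norm of $C$ is bounded by Section~\ref{sec:ex}. Taking expectations in \eqref{eq:h} gives $Mm\ge r$, so $|m|\ge|r_+|/\|M\|$. By \eqref{eq:flat}, $C\succeq\cS(mm^\top)\succeq I/c$. Similarly, on $\Omega$ we have $|r_+|/\|I-\Sigma\|\le|u^\star|\le|r|/\kappa$, so $I/c\preceq G^\star\preceq cI$.

Use the coupling of Theorem~\ref{th:eq}, and put $G=\cS(UU^\top)$. Then $|u^\star-U|+|Z^\star-Z|=o(\sqrt n)$, and \eqref{eq:flat} gives $\|G^\star-G\|\to0$. Lemma~\ref{lem:wick} applies to the solution of \eqref{eq:fp}, with $B$ bounded. It gives $\|G-C\|_\HS=o(\sqrt n)$ and
\[
|GC^{-1}Z-Z-\Lambda U-\cK(R^\top)U|=o(\sqrt n).
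\]
By the Cauchy--Schwarz inequality, $|\cK(R^\top)U|\le v\|R\|_\HS\|G\|^{1/2}=o(\sqrt n)$. Since $Z^\star+\Lambda u^\star=x^\star-r-Au^\star$, we obtain
\[
\big|C^{-1}Z^\star-(G^\star)^{-1}(x^\star-r-Au^\star)\big|=o(\sqrt n),\qquad\|G^\star-C\|_\HS=o(\sqrt n).
\]
These two statements involve only $x^\star$, so they also hold on the probability space of Theorem~\ref{th:post}. There, given $x^\star$, the vector $\widetilde Xu^\star$ has law $\cN(0,G^\star)$. When $I/c\preceq G^\star\preceq cI$, the conditional second moment of $((G^\star)^{-1}-C^{-1})\widetilde Xu^\star$ is thus at most $c\|G^\star-C\|_\HS^2$. This proves the estimate on $a$. The last assertion follows from \eqref{eq:post} and the bound $\|\cK(bu^{\star\top})\|_\HS\le v\|G^\star\|^{1/2}|b|$. \qed

\end{document}
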